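# Sharp convergence rates of sum-of-squares duality bounds in partly convex polynomial programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider feasible partly convex programs with polynomial data, in which the nonconvex variables $x$ range over a ball and the convex variables $y$ over a compact convex semialgebraic set. The constraints and the objective function are given multipliers that are sums of squares of degree $k$ in $x$ alone. It is shown, without any constraint qualification, that the duality gap is at most $\exp(-c\sqrt k)$ for large $k$. If the data are affine in $y$ and $y$ ranges over a polytope, this rate is attained by bounds computable by semidefinite programming and bisection. Matrix inequalities are allowed. If there are no convex variables, the rate improves to $\exp(-ck)$. Thus, one sum-of-squares factor on the objective makes Lasserre's hierarchy converge geometrically for every feasible polynomial program with a ball constraint. The orders $\sqrt k$ and $k$ are best possible. The constant $c>0$ depends on the problem and is not explicit.

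**Key words:** Partly convex programming, Lagrangian duality, Sums of squares, Infeasibility certificates, Rate of convergence.

## 1. Introduction

A partly convex program becomes convex in the variables $y$ once the remaining variables $x$ are fixed. Its duality gap can be reduced, without losing convexity in $y$, by letting the Lagrange multipliers depend on $x$. The duality bound method of Ben-Tal et al. (1994) and Dür and Horst (1997) does this by branching on $x$, so that the multipliers are piecewise constant. Thoai (2002) studied convergence and the detection of infeasibility for this method. Tuy (2005) re-examined the hypotheses, and Kannan and Barton (2018) analysed the convergence order. Polynomial multipliers and polynomial solutions of parametric inequalities are treated in Bliman (2004), Scherer and Hol (2006) and Wang (2026). In the absence of convex variables, polynomial multipliers lead to the theorem of Putinar (1993) and the hierarchy of Lasserre (2001).

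With either kind of multiplier, the size of a certificate of $\varepsilon$-optimality can grow like a power of $1/\varepsilon$. For sum-of-squares certificates, upper bounds of this type are given in Baldi and Mourrain (2023) and lower bounds in Stengle (1996) and Baldi and Slot (2024); see also Laurent and Slot (2024) and Zhao and Gan (2026). Finite convergence holds under nondegeneracy conditions (Nie, 2014). If denominators and all products of the constraints are admitted, the degrees are bounded independently of $\varepsilon$ (Lombardi et al., 2020). However, the number of products is exponential, and they destroy the convexity in $y$.

In this article we keep the Lagrangian linear in the constraints, but give the objective function a polynomial multiplier too. For polynomial data on the compact sets of Section 2, we determine the worst-case order of the degree that is then needed. A partly convex system that is infeasible with margin $\delta$ has a multiplier of degree $O(\log^2(1/\delta))$. For data affine in $y$ on a polytope, the whole certificate consists of sums of squares in $x$ of that degree. Without convex variables, degree $O(\log(1/\delta))$ suffices. For normalized data, the constants depend only on the dimensions, the degree and the range of $y$, but they are not explicit. The rates $\exp(-c\sqrt k)$ and $\exp(-ck)$ follow, and both are sharp for the minimization of a product of two nonnegative variables.

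We use the product and the integral inequality of Newman (1964). Newman-type functions were composed with multivariate polynomials by Beigel et al. (1995) and Boullé et al. (2023). Multipliers that are univariate functions of the constraints appear in Schweighofer (2005), the coding of real roots by signs of derivatives in Coste and Roy (1988), and nonconstructive degree bounds in Prestel and Delzell (2001). Our main task is to construct multipliers whose validity has a sum-of-squares proof of the same order of degree as the multipliers themselves.

Section 2 defines the bounds. Their convergence is established in Section 3, and the sharpness of the rates in Section 4. Section 5 concludes with the case of ordinary polynomial programs.

## 2. Preliminaries

Let $X=\{x\in\mathbb R^n:|x|\le 1\}$, and let $Y\subset\mathbb R^p$ be nonempty, compact, convex and semialgebraic. A symmetric $m\times m$ matrix polynomial $G(x,y)$ is called *partly convex* if $v^TG(x,\cdot)v$ is convex on $Y$ for all $x\in X$, $v\in\mathbb R^m$. We consider the problem

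$$f^*=\inf\{F(x,y):\ G(x,y)\preceq 0,\ x\in X,\ y\in Y\},\tag{P}$$

where the polynomial $F$ and the matrix polynomial $G$ are partly convex and of degree at most $d$. Scalar constraints correspond to a diagonal $G$. Equations and further polynomial restrictions on $x$ can be included in $G$.

We write $\langle\Lambda,G\rangle=\operatorname{tr}\Lambda G$. A scalar or matrix polynomial is a *sum of squares* (SOS) if it is a finite sum of terms $P^TP$ with polynomial $P$. Problem (P) is called *partly linear* if $F,G$ are affine in $y$ and $Y$ is a polytope. This includes the case $p=0$, in which $Y$ is a point.

DEFINITION 1. (i) For $S\subset X$, let $\mu_k(S)$ be the supremum of all $\gamma$ such that

$$\lambda(x)(F(x,y)-\gamma)+\langle\Lambda(x),G(x,y)\rangle>0\quad\text{on }S\times Y\tag{1}$$

for some polynomials $\lambda,\Lambda$ of degree at most $k$ with $\lambda\ge0$, $\Lambda\succeq0$ on $S$. Let $\bar\mu_k(S)$ be the same supremum under the restriction $\lambda\equiv1$.

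(ii) If (P) is partly linear, let $s_k$ be the supremum of all $\gamma$ for which there are SOS $\lambda,\Lambda$ of degree at most $k$ such that, for every vertex $y^j$ of $Y$,

$$\lambda(x)(F(x,y^j)-\gamma)+\langle\Lambda(x),G(x,y^j)\rangle=1+\sigma_j(x)+\tau_j(x)(1-|x|^2)\tag{2}$$

with SOS $\sigma_j,\tau_j$ of degree at most $k+d$.

For compact $S$, $\mu_0(S)$ is the classical duality bound. Condition (2) implies (1) on $X\times Y$, and (1) excludes feasible points with $F\le\gamma$. Hence $s_k\le\mu_k(X)\le f^*$.

For fixed $\gamma$, (2) is a semidefinite feasibility problem whose Gram matrices involve only monomials in $x$. It remains feasible when $\gamma$ decreases, so $s_k$ can be found by bisection.

REMARK 1. The partly linear class contains programs with bilinear matrix inequalities. It also covers constraints $y^TQ(x)y+b(x,y)\le0$ with $Q\succeq0$ on $X$ and $b$ affine in $y$, since these are equivalent to

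$$\begin{pmatrix}Q&Qy\\ y^TQ&-b\end{pmatrix}\succeq0 .$$

By moving the inequalities of $Y$ into $G$, one can take $Y$ to be a simplex. Then (2) consists of $p+1$ identities.

We need the following standard facts (see Bochnak et al., 1998, and Marshall, 2008).

* **(F1)** Sets defined by first-order formulas with real parameters are semialgebraic. A first-order statement that is true over $\mathbb R$ is true over every real closed field $R\supset\mathbb R$. We use the same symbol for a semialgebraic set or function and its extension to $R$.
* **(F2)** A semialgebraic point-to-set mapping with nonempty values has a semialgebraic selection. The graph of a semialgebraic function lies in the zero set of a nonzero polynomial. A positive semialgebraic function of $\varepsilon\in(0,1)$ is at least $\varepsilon^r$ for some $r>0$ and all small $\varepsilon$.
* **(F3)** (Thom's lemma.) A real polynomial of degree $e\ge1$ has at most one real root at which its derivatives of orders $1,\dots,e$ have prescribed signs.
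* **(F4)** (Abstract Positivstellensatz.) Let $\mathcal A$ be a commutative $\mathbb R$-algebra, and let $\mathcal T\subset\mathcal A$ contain all squares and be closed under sums and products. Suppose that $\varphi(g)>0$ for every homomorphism $\varphi$ of $\mathcal A$ into a real closed field with $\varphi\ge 0$ on $\mathcal T$. Then $tg=1+t'$ for some $t,t'\in\mathcal T$.

## 3. Convergence of the bounds

We shall treat all instances at once, by applying (F4) to a ring in which the desired degree bound is built in.

DEFINITION 2. Let $I$ be a set, and let numbers $\ell_\iota\ge1/4$ $(\iota\in I)$ be given. A family $f=(f_\iota)$ of real polynomials has *degree* $O(\ell)$ if $\sup_\iota\deg f_\iota/\ell_\iota<\infty$. Let $\mathcal A$ be the ring of all such families in the variables $x$, and $\mathcal A_0$ the subring of families of bounded degree. Put

$$\mathcal T=\{\sigma+\tau(1-|x|^2):\ \sigma,\tau\in\mathcal A,\ \text{all }\sigma_\iota,\tau_\iota\text{ are SOS}\}.$$

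A *generalized point* is a homomorphism $\varphi$ of $\mathcal A$ into a real closed field $R$ with $\varphi\ge0$ on $\mathcal T$.

The set $\mathcal T$ satisfies the assumptions of (F4). Each evaluation $f\mapsto f_\iota(x)$ with $x\in X$ is a generalized point. Identifying real numbers with constant families, we always have $R\supset\mathbb R$. For families of real numbers, such as $\delta,\eta,\theta$ below, the image under $\varphi$ is denoted by the same letter.

LEMMA 1. *(i) If $g\in\mathcal A$ is positive at every generalized point, then $\omega^2g\in1+\mathcal T$ for some $\omega\in1+\mathcal T$.*

*(ii) Let $a\in\mathcal A_0^\nu$, and let $E\subset\mathbb R^\nu$ be semialgebraic with $a_\iota(X)\subset E$ for all $\iota$. Then $\varphi(a)\in E$ at every generalized point $\varphi$.*

*Proof.* (i) Take $t,t'$ from (F4) and put $\omega=1+t+t'$. Then $\omega g=1+t'+tg^2$, and $1+\mathcal T$ is closed under products.

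(ii) Suppose first that $a$ consists of families of real numbers. Let $E$ be described by the signs of polynomials $h_1,\dots,h_q$. Split $I$ into finitely many classes on which the signs of all $h_j(a_\iota)$ are constant. The indicator families of the classes are idempotents with sum 1, so one of them, $e$, has $\varphi(e)=1$. If $h_j(a_\iota)$ has the sign $\epsilon_j\in\{-1,0,1\}$ on this class, then $e\,h_j(a)=\epsilon_j e\,r_j^2$ for an invertible family $r_j$ of real numbers. Hence $h_j(\varphi(a))$ has the sign $\epsilon_j$, and $\varphi(a)\in E$.

In general, the condition $a_\iota(X)\subset E$ is a semialgebraic condition on the finitely many coefficients of $a_\iota$. By the first case and (F1), the images of these coefficients satisfy it over $R$. Since $|\varphi(x)|\le1$, the assertion follows. □

Part (ii) concerns only families of bounded degree. For unbounded degrees we need explicit identities, which we derive for Newman's product. For $0<\eta\le1/2$ and $0<\theta<1$, let

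$$N(t)=\prod_{j=0}^{J}(t+2^{-j})^{s},\qquad J=\lceil\log_2(1/\eta)\rceil,\quad s=\lceil\log_3(1/\theta)\rceil.\tag{3}$$

If $t\in[\eta,1]$, all quotients $|2^{-j}-t|/(2^{-j}+t)$ are at most 1, and one is at most $1/3$. Therefore

$$|N(-t)|\le\theta N(t)\quad\text{for }t\in[\eta,1].\tag{4}$$

Next, we evaluate families at eigenvalues. Let $K$ be a square matrix over $\mathcal A_0$, with characteristic polynomial $\chi\in\mathcal A_0[z]$. For a family $f(x,z)$ of degree $O(\ell)$, let $\tilde f$ be its remainder modulo $\chi$. Suppose the coefficients of $\chi$ have degree at most $e$, where $e\ge1$, and give $z$ the weight $e$. Then division does not increase the weighted degree, so $\tilde f\in\mathcal A[z]$. For an eigenvalue $\zeta\in R(i)$ of $\varphi(K)$, put

$$f[\zeta]=(\varphi\tilde f)(\zeta).$$

The map $f\mapsto f[\zeta]$ is a ring homomorphism extending $\varphi$, and $f[\bar\zeta]=\overline{f[\zeta]}$. By the Cayley–Hamilton theorem, $f(K)=\tilde f(K)$. Thus, in a basis in which $\varphi(K)$ is triangular with diagonal entries $\zeta_j$, the matrix $\varphi(f(K))$ is triangular with diagonal entries $f[\zeta_j]$.

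LEMMA 2. *Let $N$ be a family of polynomials (3) of degree $O(\ell)$, and let $w\in\mathcal A_0[z]$. For a generalized point $\varphi$ and an eigenvalue $\zeta$ of $\varphi(K)$, put $v=N(w)[\zeta]$ and $u=N(-w)[\zeta]$. Then*

*(i) $u$ and $v$ are not both zero;*

*(ii) if $\operatorname{Re}w[\zeta]\le0$, then $|v|\le|u|$;*

*(iii) if $\zeta\in R$ and $\eta\le w[\zeta]\le1$, then $|u|\le\theta|v|$.*

*Proof.* The polynomials $N(t)$ and $N(-t)$ are coprime, so they satisfy a Bézout identity with cofactors of degree less than $\deg N$. By (4) and the Markov–Lukács theorem,

$$\theta^2N(t)^2-N(-t)^2=q_1(t)^2+(t-\eta)(1-t)q_2(t)^2$$

with $\deg q_1,\deg q_2\le\deg N$. Substituting $t=w$ in these two identities and applying $[\zeta]$ gives (i) and (iii).

For (ii), write $N(t)=\prod_l(c_l+t)$ with $c_l>0$. Since $(c+t)(c+t')-(c-t)(c-t')=2c(t+t')$, telescoping gives

$$N(t)N(t')-N(-t)N(-t')=(t+t')\sum_l n_l(t)n_l(t'),\tag{5}$$

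where $n_l(t)=\sqrt{2c_l}\prod_{j<l}(c_j-t)\prod_{j>l}(c_j+t)$.

Substitute $t=w(z)$, $t'=w(z')$ and reduce modulo $\chi(z),\chi(z')$. The remainder of $n_l(w)$ is $r_l^TV(z)$, where $V(z)=(1,z,\dots,z^{\deg\chi-1})^T$ and $r_l$ has degree $O(\ell)$ uniformly in $l$. The sum in (5) becomes $V(z)^T\Gamma V(z')$ with $\Gamma=\sum_l r_lr_l^T$.

Although the number of terms depends on $\iota$, $\Gamma$ is a matrix of fixed order over $\mathcal A$. By the Cauchy–Binet formula, its principal minors lie in $\mathcal T$. Hence $\varphi(\Gamma)\succeq0$. Applying $\varphi$ with $z=\zeta$, $z'=\bar\zeta$, we obtain

$$|v|^2-|u|^2=2\operatorname{Re}w[\zeta]\cdot V(\zeta)^T\varphi(\Gamma)\overline{V(\zeta)}\le0.\qquad\square$$

Optimal multipliers are roots of algebraic equations. The next two lemmas distinguish the desired root from all other complex roots by half-plane tests, to which Lemma 2 applies.

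LEMMA 3. *Let $\zeta\in\mathbb C$ be a root of a nonconstant real polynomial $q$. If $|\operatorname{Im}q^{(l)}(\zeta)|\le\sin(\pi/8)\,|q^{(l)}(\zeta)|$ for all $l\ge1$, then $\zeta$ is real.*

*Proof.* Suppose not. After a real affine change of the variable, we can assume that $\zeta=i$. Put $c_l=q^{(l)}(i)$, so that $c_0=0$, and choose $l\ge1$ with $|c_l|$ maximal. The number

$$q^{(l-1)}(0)=\sum_{j\ge0}c_{l-1+j}\frac{(-i)^j}{j!}$$

is real. The imaginary part of the term $j=1$ has modulus at least $|c_l|\cos(\pi/8)$. For even $j$ this modulus is at most $|c_l|\sin(\pi/8)/j!$, and for odd $j\ge3$ it is at most $|c_l|/j!$. Thus

$$0.92<\cos(\pi/8)\le\sin(\pi/8)\cosh1+\sinh1-1<0.77,$$

a contradiction. □

LEMMA 4. *Let $f:\mathbb R^\nu\to\mathbb R$ be semialgebraic, and let $\Omega\subset\mathbb R^\nu$ be a closed ball. There exist nonzero $\alpha,\Delta\in\mathbb R[a]$ and finitely many $\chi_\rho\in\mathbb R[a,z]$, monic in $z$, each with a finite set $\mathcal W_\rho\subset\mathbb R[a,z]$, having the following property.*

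*For $a\in\Omega$ with $\Delta(a)\ne0$, list with multiplicity all pairs $(\rho,\zeta)$ with $\zeta\in\mathbb C$ and $\chi_\rho(a,\zeta)=0$. Then one pair in the list satisfies*

$$\zeta=\alpha(a)f(a),\qquad|\Delta(a)|\le w(a,\zeta)\le1\quad\text{for all }w\in\mathcal W_\rho,\tag{6}$$

*and every other pair has $\operatorname{Re}w(a,\zeta)\le0$ for some $w\in\mathcal W_\rho$.*

*Proof.* Take a nonzero polynomial vanishing on the graph of $f$, and let $\alpha$ be its leading coefficient in $z$. Then $g=\alpha f$ is a root of a monic polynomial in $\mathbb R[a][z]$.

For each monic irreducible factor $q$ of this polynomial and each choice of signs $\epsilon_l=\pm1$, let $E_{q,\epsilon}$ be the set of all $a$ with

$$q(a,g(a))=0,\qquad\epsilon_l\,\partial_z^lq(a,g(a))>0\quad(1\le l\le\deg_zq).$$

Each $q$ is coprime to these derivatives in $\mathbb R(a)[z]$. Hence the sets $E_{q,\epsilon}$ cover the complement of the zero set of a nonzero polynomial. Choose nonzero polynomials $h_j(a)$ whose signs determine membership in all these sets.

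Let $\rho$ run through the vectors of signs $\pm1$ for which $\{a:\rho_jh_j(a)>0\text{ for all }j\}$ is nonempty. This set is open, so it meets some $E_{q,\epsilon}$ and is therefore contained in it. Put $\chi_\rho=q$, and let $\mathcal W_\rho$ consist of all the polynomials

$$\rho_jh_j,\qquad\epsilon_l\,\partial_z^lq,\qquad(\partial_z^lq)^2,\qquad(\partial_z^lq)^4\qquad(1\le l\le\deg_zq).$$

Suppose that no $h_j(a)$ vanishes. For $\rho=\operatorname{sign}h(a)$ and $\zeta=g(a)$, all $w(a,\zeta)$ are positive. Conversely, let a pair have $\operatorname{Re}w(a,\zeta)>0$ for all $w\in\mathcal W_\rho$. Then $\rho=\operatorname{sign}h(a)$, and each $\epsilon_l\partial_z^lq(a,\zeta)$ has its argument in $(-\pi/8,\pi/8)$. So $\zeta$ is a simple root, it is real by Lemma 3, and it equals $g(a)$ by (F3).

It remains to arrange the bounds in (6). Each $w\in\mathcal W_\rho$ is coprime to $\chi_\rho$ in $\mathbb R(a)[z]$, so the ideal $(w,\chi_\rho)$ of $\mathbb R[a,z]$ contains a nonzero polynomial in $a$. Let $\Delta$ be the product of these polynomials and of all $h_j$. The roots are bounded for $a\in\Omega$. Hence $w(a,\zeta)$ is bounded, and $|\Delta(a)|\le C|w(a,\zeta)|$ for all pairs. Multiplying first the $w$ and then $\Delta$ by small positive constants gives (6). □

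LEMMA 5. *For $f$ and $\Omega$ as in Lemma 4, there are a nonzero polynomial $W$ and a real constant $C$ with the following property. Let $a\in\mathcal A_0^\nu$ satisfy $a_\iota(X)\subset\Omega$ for all $\iota$, and let $\eta$ be a family in $(0,1/2]$ with $\log^2(1/\eta)=O(\ell)$. Then there are $P,Q\in\mathcal A$ such that, at every generalized point,*

$$\varphi(Q)>0,\qquad\left|\frac{\varphi(P)}{\varphi(Q)}-(Wf)(\varphi(a))\right|\le C\eta.\tag{7}$$

*Proof.* Put $W=\alpha\Delta$, and take $N$ from (3) with $\theta=\eta^2$. Its degree is $O(\ell)$. Substitute $a$ into the polynomials of Lemma 4. Let $K_\rho$ be the companion matrix of $\chi_\rho$, and let $K=\bigoplus_\rho K_\rho$. With a new variable $\xi$, define

$$\Phi(\xi)=\bigoplus_\rho\prod_{w\in\mathcal W_\rho}\bigl(\eta N(w)+\xi N(-w)\bigr)(K_\rho),$$

$$b(\xi)=\det\Phi(\xi),\qquad c(\xi)=\operatorname{tr}\bigl(K\Phi(0)\operatorname{adj}\Phi(\xi)\bigr).$$

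Then $b,c\in\mathcal A[\xi]$. Using the Euclidean inner product of coefficient vectors, put $Q=\langle b,b\rangle$ and $P=\Delta(a)\langle c,b\rangle$.

Fix a generalized point $\varphi$. By Lemma 1, $a'=\varphi(a)\in\Omega$, and by (F1), Lemma 4 holds over $R$. Below, $C$ denotes real constants depending only on $f$ and $\Omega$. For each pair $\beta=(\rho,\zeta_\beta)$ with $\chi_\rho(a',\zeta_\beta)=0$, counted with multiplicity, let $u_w,v_w$ be the values of Lemma 2, and put

$$\Phi_\beta(\xi)=\prod_{w\in\mathcal W_\rho}(\eta v_w+\xi u_w),\qquad\kappa_\beta=\prod_{w\in\mathcal W_\rho}\max\{\eta|v_w|,|u_w|\}.$$

By Lemma 2(i), $\kappa_\beta>0$. Triangularizing each $\varphi(K_\rho)$ gives

$$\varphi b=\prod_\beta\Phi_\beta,\qquad\varphi c=\sum_\beta\zeta_\beta\Phi_\beta(0)\prod_{\beta'\ne\beta}\Phi_{\beta'}.\tag{8}$$

For a fixed number of polynomials of bounded degree, the norm of the product and the product of the norms agree up to constant factors. This holds over $\mathbb C$ by compactness, and over $R(i)$ by (F1). Since $|\zeta_\beta|\le C$, we obtain

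$$0<\prod_\beta\kappa_\beta\le C\|\varphi b\|,\qquad\|\varphi c\|\le C\|\varphi b\|.\tag{9}$$

In particular, $\varphi(Q)>0$. If $|\Delta(a')|<\eta$, then (6) and (9) show that both $(Wf)(a')$ and $\varphi(P)/\varphi(Q)$ have modulus at most $C\eta$.

Now let $|\Delta(a')|\ge\eta$, and let $\beta_0$ be the pair satisfying (6). For this pair, Lemma 2(iii) gives $|u_w|\le\eta^2|v_w|$ for all $w$. For every other pair, Lemma 2(ii) gives $|v_w|\le|u_w|$ for some $w$. Hence

$$\|\Phi_{\beta_0}-\Phi_{\beta_0}(0)\|\le C\eta\kappa_{\beta_0},\qquad|\Phi_\beta(0)|\le\eta\kappa_\beta\quad(\beta\ne\beta_0).$$

By (8) and (9), $\|\varphi c-\zeta_{\beta_0}\varphi b\|\le C\eta\|\varphi b\|$. Since $\zeta_{\beta_0}=(\alpha f)(a')$, the Cauchy–Schwarz inequality yields (7). □

We are now in a position to bound the degree of infeasibility certificates.

THEOREM 1. *For given $n,m,d$ and $Y$ there is a constant $C$ with the following property. Let $G$ be a partly convex symmetric $m\times m$ matrix polynomial of degree at most $d$ with coefficients in $[-1,1]$. Let $0<\delta\le1/2$, and assume that*

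$$\lambda_{\max}(G(x,y))\ge\delta\quad\text{on }X\times Y.\tag{10}$$

*(i) There is an SOS matrix $\Lambda(x)$ of degree at most $C\log^2(1/\delta)$ with $\langle\Lambda,G\rangle>0$ on $X\times Y$.*

*(ii) If $Y$ is a polytope, one can achieve in addition that*

$$\langle\Lambda(x),G(x,y^j)\rangle=1+\sigma_j(x)+\tau_j(x)(1-|x|^2)$$

*for every vertex $y^j$, with SOS $\sigma_j,\tau_j$ of degree at most $C\log^2(1/\delta)$.*

*(iii) If $p=0$, all these degrees can be bounded by $C\log(1/\delta)$.*

*Proof.* Let $I$ be the set of all pairs $(G,\delta)$ satisfying the assumptions. Then $G$ and $\delta$ are themselves families indexed by $I$.

(i), (ii). Take $\ell=\log^2(1/\delta)$. Identify $\mathbb R^\nu$ with the space of symmetric $m\times m$ matrix polynomials $a(y)$ of degree at most $d$, and put

$$\operatorname{val}(a)=\max_{\operatorname{tr}M^TM=1}\ \min_{y\in Y}\ \langle M^TM,a(y)\rangle,$$

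where $M$ is an $m\times m$ matrix. By (F2), there is a semialgebraic maximizer $M(a)$, defined on all of $\mathbb R^\nu$.

Now let $a\in\mathcal A_0^\nu$ be the family $x\mapsto G(x,\cdot)$. By partial convexity, (10) and the minimax theorem, $\operatorname{val}(a)\ge\delta$ on $X$. Choose a ball $\Omega$ containing all points within distance 1 of the sets $a_\iota(X)$. Let $W$ be the product of the polynomials that Lemma 5 assigns to the entries of $M$. Let $D$ be its degree and $W_D$ its leading form.

To avoid the zeros of $W$ we use several shifts of $a$. Choose $e\in\mathbb R^\nu$ with $W_D(e)\ne0$, $|e|\le1$ and spectral norm $\|e(y)\|\le1$ on $Y$. Put

$$h=\frac{\delta}{4(D+1)},\qquad a^l=a+lhe\quad(l=0,\dots,D).$$

Since $\|a^l(y)-a(y)\|\le\delta/4$, we have $\operatorname{val}(a^l)\ge3\delta/4$, and hence $\langle M(a^l)^TM(a^l),a(y)\rangle\ge\delta/2$ on $X\times Y$. Moreover,

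$$\sum_{l=0}^D(-1)^{D-l}\binom DlW(a^l)=D!\,W_D(e)h^D .$$

Consequently, there is a constant $c_1>0$ such that

$$\sum_{l=0}^DW(a^l)^2\,\langle M(a^l)^TM(a^l),a(y)\rangle\ge c_1\delta^{2D+1}\quad\text{on }X\times Y.\tag{11}$$

For each $y\in Y$, this is a semialgebraic condition on $(a,\delta)$. By Lemma 1(ii), it holds at every generalized point.

Apply Lemma 5 to each entry of $M$ and each $a^l$, with $\eta=c_2\delta^{2D+1}$ and $0<c_2\le1$. After multiplying by the remaining factors of $W$ and taking a common denominator $Q$, we obtain matrices $P_l$ over $\mathcal A$ with

$$\varphi(Q)>0,\qquad\|\varphi(P_l)/\varphi(Q)-(WM)(\varphi(a^l))\|\le C_1\eta.$$

Put $\Lambda=\sum_lP_l^TP_l$. Since $WM$ is bounded on $\Omega$, (11) gives

$$\varphi\langle\Lambda,G(\cdot,y)\rangle\ge\varphi(Q)^2\,(c_1\delta^{2D+1}-C_2\eta)\qquad(y\in Y),$$

where $C_2$ does not depend on $c_2$. For small $c_2$, the right-hand side is positive at every generalized point. Taking for $\varphi$ the evaluations at points of $X$ proves (i), because the entries of $\Lambda$ lie in $\mathcal A$.

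For each vertex $y^j$, Lemma 1(i) gives $\omega_j\in1+\mathcal T$ with $\omega_j^2\langle\Lambda,G(\cdot,y^j)\rangle\in1+\mathcal T$. Replacing $\Lambda$ by $\Lambda\prod_j\omega_j^2$ proves (ii).

(iii) After multiplying $G$ and $\delta$ by a constant, we can assume that $\|G(x)\|\le1$ on $X$. Take $\ell=\log(1/\delta)$, and take $N$ from (3) with $\eta=\delta$ and $\theta^2=1/(2m+1)$. Since $\theta$ is fixed, $N$ has degree $O(\ell)$. By (5), $N(t)^2-N(-t)^2=t\,\vartheta(t)$ with an SOS polynomial $\vartheta$. Put

$$B(t)=N(-t)^2+\theta^2N(t)^2,\qquad\Lambda=\operatorname{adj}B(G)\cdot(\vartheta B)(G)\cdot\operatorname{adj}B(G).$$

Then $\Lambda$ is an SOS matrix of degree $O(\ell)$.

At a generalized point, $\varphi(G)$ is symmetric, so its eigenvalues $\zeta_1,\dots,\zeta_m$ lie in $R$. By Lemma 1(ii), the largest lies in $[\delta,1]$. Apply Lemma 2 with $K=G$ and $w=z$, and let $u_j,v_j$ be the values at $\zeta_j$. Then $B[\zeta_j]=u_j^2+\theta^2v_j^2>0$, and

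$$\varphi\langle\Lambda,G\rangle=\Bigl(\prod_jB[\zeta_j]\Bigr)^2\sum_{j=1}^m\frac{v_j^2-u_j^2}{u_j^2+\theta^2v_j^2}.$$

Every term of the sum is at least $-1$. By Lemma 2(iii), the term of the largest eigenvalue is at least $(1-\theta^2)/(2\theta^2)=m$. So $\varphi\langle\Lambda,G\rangle>0$, and Lemma 1(i) completes the proof. □

THEOREM 2. *Assume that Problem (P) is feasible. Then there is $c>0$ such that, for all sufficiently large $k$,*

*(i) $f^*-\mu_k(X)\le\exp(-c\sqrt k)$;*

*(ii) $f^*-s_k\le\exp(-c\sqrt k)$ if (P) is partly linear;*

*(iii) $f^*-s_k\le\exp(-ck)$ if $p=0$.*

*If (P) is infeasible, these bounds equal $+\infty$ for all sufficiently large $k$.*

*Proof.* For $0<\varepsilon<1$, consider the partly convex matrix $\operatorname{diag}(F-f^*+\varepsilon,\ G)$. Scale it by a constant independent of $\varepsilon$ so that its coefficients lie in $[-1,1]$. Its largest eigenvalue is positive on the compact set $X\times Y$. The minimum of this eigenvalue is a semialgebraic function of $\varepsilon$, so by (F2) it is at least $\varepsilon^r$ for small $\varepsilon$.

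Apply Theorem 1 with $\delta=\varepsilon^r$. The diagonal blocks $\lambda,\Lambda$ of the resulting multiplier are SOS. They satisfy (1), respectively (2), with $\gamma=f^*-\varepsilon$. The degrees are $O(\log^2(1/\varepsilon))$, and $O(\log(1/\varepsilon))$ if $p=0$. This gives (i)–(iii).

If (P) is infeasible, apply Theorem 1 to a positive multiple of $G$ and take $\lambda=0$. □

## 4. Sharpness of the rates

The lower bounds rest on the following inequality, which is essentially due to Newman (1964).

LEMMA 6. *If $q$ is a nonzero univariate polynomial of degree at most $k$, then*

$$\int_0^\infty\left|\log\left|\frac{q(t)}{q(-t)}\right|\right|\frac{dt}t\le\frac{\pi^2k}2 .$$

*Proof.* A root with real part $\pm b$, $b\ge0$, contributes at most $\log|(t+b)/(t-b)|$ to the modulus of the logarithm. The integral of this function against $dt/t$ is $\pi^2/2$ if $b>0$, and $0$ if $b=0$. □

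Each of the following three problems has the optimal value 0.

THEOREM 3. *(i) For the problem $\min\{xy:-x\le0,\ |x|\le1,\ y\in[0,1]\}$, with $n=p=1$,*

$$-\mu_k(X)\ge\tfrac12e^{-\pi\sqrt{2k}},\qquad-\bar\mu_k(X)\ge\frac1{9(k+1)^2}.\tag{12}$$

*(ii) For the problem $\min\{x_1x_2:-x_1\le0,\ -x_2\le0,\ |x|\le1\}$, with $n=2$ and $p=0$,*

$$-\mu_k(X)\ge\tfrac1{12}e^{-29k}.$$

*(iii) Let $n=2$, $t(x)=x_2-x_1^2$, and consider $\min\{t(x)y:-t(x)\le0,\ |x|\le1,\ y\in[0,1]\}$. Every covering of $X$ by $r$ convex subsets contains a set $S$ such that (12) holds with $S$ in place of $X$ and with the right-hand sides divided by $8r^2$.*

*Proof.* In each case, suppose that (1) holds with $\gamma=-\varepsilon<0$.

(i) Evaluating (1) at $(x,0)$ and $(-x,1)$, where $0<x\le1$, gives

$$\varepsilon\lambda(x)>x\Lambda(x),\qquad x\Lambda(-x)>(x-\varepsilon)\lambda(-x).\tag{13}$$

We may assume that $\varepsilon<1/2$. For $q(x)=\lambda(x)\Lambda(-x)$, it follows that $q(x)>\frac{x}{2\varepsilon}q(-x)\ge0$ on $[2\varepsilon,1]$. By Lemma 6,

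$$\tfrac12\log^2\frac1{2\varepsilon}=\int_{2\varepsilon}^1\log\frac{x}{2\varepsilon}\,\frac{dx}x\le\pi^2k,$$

which is the first inequality.

If $\lambda\equiv1$, then (13) shows that $0\le x\Lambda(x)\le\varepsilon$ on $[0,1]$. The extremal growth property of Chebyshev polynomials gives

$$x-\varepsilon<x\Lambda(-x)\le\varepsilon\cosh\bigl(2(k+1)\operatorname{arsinh}\sqrt x\bigr)\le\varepsilon e^{2(k+1)\sqrt x}.$$

Take $x=(k+1)^{-2}$ and use $1+e^2<9$.

(ii) Let $\lambda_0=\lambda$, and let $\lambda_1,\lambda_2$ be the diagonal entries of $\Lambda$. We may assume that $\varepsilon<1/12$. For $s,t\in[\sqrt{3\varepsilon},1/2]$, write $\lambda_j^{\pm\pm}=\lambda_j(\pm s,\pm t)$. Then

$$\begin{aligned}
(st+\varepsilon)\lambda_0^{++}&>s\lambda_1^{++}+t\lambda_2^{++},\\
s\lambda_1^{-+}&>(st-\varepsilon)\lambda_0^{-+}+t\lambda_2^{-+},\\
t\lambda_2^{+-}&>(st-\varepsilon)\lambda_0^{+-}+s\lambda_1^{+-}.
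\end{aligned}$$

In particular, no $\lambda_j$ vanishes identically. Apply the arithmetic–geometric mean inequality to each right-hand side, multiply the three inequalities, and square. Since $st\ge3\varepsilon$, we obtain, for almost all $(s,t)$,

$$\frac{\lambda_0^{++}}{\lambda_0^{-+}}\cdot\frac{\lambda_0^{++}}{\lambda_0^{+-}}\cdot\frac{\lambda_1^{-+}}{\lambda_1^{++}}\cdot\frac{\lambda_2^{+-}}{\lambda_2^{++}}\cdot\frac{\lambda_1^{-+}}{\lambda_1^{+-}}\cdot\frac{\lambda_2^{+-}}{\lambda_2^{-+}}>16.$$

After splitting each of the last two quotients into two, we have eight quotients, in each of which a single variable changes sign. Integrate the logarithm against $ds\,dt/(st)$, and put $L=\frac12\log\frac1{12\varepsilon}$. Lemma 6 gives $L^2\log16\le4\pi^2kL$, so that $2L\le29k$.

(iii) Put $b=1/(8r^2)$. Two of the $r+1$ points $(s,s^2-b)$ with $s=-\frac12+\frac jr$, $j=0,\dots,r$, lie in the same set $S$. Their abscissas differ by some $h\ge1/r$. On the segment joining them,

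$$t=h^2/4-b-u^2,\qquad|u|\le h/2,$$

where $u$ is the abscissa measured from the midpoint. So $t$ takes all values in $[-b,b]$.

Averaging (1) over $u$ and $-u$ gives multipliers that are polynomials in $t$ of degree at most $k$. It also preserves the condition $\lambda\equiv1$. Substituting $t=bx$ and dividing by $b$, we obtain (1) for the problem in (i), with $\varepsilon/b$ in place of $\varepsilon$. □

REMARK 2. Since $s_k\le\mu_k(X)$, all three rates in Theorem 2 are sharp up to the constant $c$. The orders in Theorem 1 are sharp as well, because the matrices $\operatorname{diag}(xy+\varepsilon,-x)$ and $\operatorname{diag}(x_1x_2+\varepsilon,-x_1,-x_2)$ satisfy (10) with $\delta=\varepsilon/2$.

Part (iii) shows that branching cannot replace the multiplier of the objective. With $\lambda\equiv1$, accuracy $\varepsilon$ in that example requires $r(k+1)\ge(72\varepsilon)^{-1/2}$, however the $r$ convex partition sets are chosen.

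## 5. Conclusions

For every fixed feasible problem (P), a duality gap of at most $\varepsilon$ is reached, without branching, by multipliers with $O(\log^{2n}(1/\varepsilon))$ coefficients. Neither a constraint qualification nor any nondegeneracy of the minimizers is required.

For $p=0$ and scalar constraints, Theorems 1 and 2 and Remark 2 take the following form. Let $\mathcal Q_k$ denote the set of polynomials $\sigma+\tau(1-|x|^2)+\sum_{i=1}^m\lambda_ig_i$ with SOS $\sigma,\tau,\lambda_i$ of degree at most $k$.

THEOREM 4. *Let $g_1,\dots,g_m\in\mathbb R[x]$ have degree at most $d$ and coefficients in $[-1,1]$.*

*(i) If $\min_ig_i\le-\delta$ on $X$, where $0<\delta\le1/2$, then $-1\in\mathcal Q_k$ for some $k\le C(n,m,d)\log(1/\delta)$.*

*(ii) Let $f^*$ be the minimum of a polynomial $F$ on the nonempty set $\{x\in X:g_1(x)\ge0,\dots,g_m(x)\ge0\}$. Then there is $c>0$ such that, for all sufficiently large $k$, some SOS polynomial $\lambda$ of degree at most $k$ satisfies*

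$$\lambda\,(F-f^*+e^{-ck})\in1+\mathcal Q_k .$$

*In general, neither order can be improved.*

With constant $\lambda$, the certificate in (ii) is that of Lasserre's hierarchy, whose worst-case rate is only algebraic.

These results are asymptotic. The proofs give no estimate of the constants in terms of the dimensions, and no bound on the size of the coefficients of the multipliers. Both would be needed to assess the bounds numerically.
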